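# Worst-Case Cut Complexity of the Finitely Convergent Disjunctive Benders Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Sin and Byeon showed that a specialized disjunctive Benders algorithm, modeled on the lift-and-project algorithm of Balas, Ceria and Cornuéjols, solves mixed-binary linear programs with finitely many cuts. We study how many it can need. Suppose the Benders reformulation has $m$ inequalities and $n$ master variables, of which $\ell$ are binary. For fixed $\ell$, large $n$ and $m\ge n^{2\ell+4}$, the worst-case number of disjunctive cuts is $m^{\Theta(n^\ell)}$, although the mixed-integer hull has only $m^{O(n^2)}$ facets. The lower bound holds for extreme deepest cuts under each $q$-norm normalization with $1\le q<\infty$, and under the vertical reverse polar normalization. It applies to every run on instances in which each relaxation has a unique optimum. These instances have very large coefficients. A second construction uses coefficients from a fixed finite set. If ties among optimal vertices are broken adversarially, it forces doubly exponentially many cuts under every rule for selecting facets.

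## 1 Introduction

Disjunctive Benders decomposition [12] strengthens a Benders master problem with cuts that exploit the integrality of the master variables. Theorem 2 of [12] shows that, for mixed-binary programs, these cuts can replace the integer master problem altogether. That theorem asserts finite termination but gives no bound on the number of cuts. This paper gives a bound and shows that, for a fixed number of binary variables, its exponent has the right order.

### 1.1 Problem statement

We consider a Benders reformulation

$$\min\{c^\top z+t:\ (z,t)\in\mathcal P,\ x\in\{0,1\}^\ell\}. \tag{BR}$$

Here $z\in\mathbb R^n$ collects the master variables, $x$ is a subvector of $z$, and $t$ is the epigraph variable. The polyhedron $\mathcal P$ is defined by the master constraints and all ordinary Benders cuts.

**Assumption 1.** Problem (BR) is feasible. The polyhedron $\mathcal P$ is given by $m$ inequalities, including finite bounds on $z$, and its recession cone is $\{(0,t):t\ge0\}$.

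Every such $\mathcal P$ arises from a subproblem with a single variable, so our examples are also explicit mixed-binary programs. For a polyhedron $\mathcal K$, write

$$\mathcal H_i(\mathcal K)=\operatorname{conv}\big((\mathcal K\cap\{x_i=0\})\cup(\mathcal K\cap\{x_i=1\})\big).$$

Algorithm 3 of [12], which we call *the algorithm*, repeats three steps.

1. Find an optimal vertex $\hat v=(\hat z,\hat t)$ of the relaxation $\mathcal R$ consisting of $\mathcal P$ and all disjunctive cuts found so far. Stop if $\hat x$ is integral.
2. Let $i$ be the largest index with $\hat x_i$ fractional. Let $\mathcal K$ consist of $\mathcal P$ and the cuts of levels below $i$.
3. Add an inequality that is valid for $\mathcal H_i(\mathcal K)$ and violated by $\hat v$. This is a cut of *level* $i$.

Step 1 is carried out with ordinary Benders cuts, which we do not count. Step 3 uses the cut-generating program

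$$\max\{\alpha_0-\alpha^\top\hat v:\ \alpha^\top v\ge\alpha_0\ \ \forall v\in\mathcal H_i(\mathcal K),\ \ \sigma_{\mathcal C}(\alpha)\le1\}, \tag{CGP}$$

where $\sigma_{\mathcal C}$ is the support function of a compact convex set $\mathcal C$. We consider three oracles for Step 3.

- $(\mathrm O_q)$, for $1\le q<\infty$, returns an extreme optimal solution of (CGP) under $\|\alpha\|_q\le1$. For $q>1$ the optimal solution is unique, by strict convexity.
- $(\mathrm O_{\rm v})$ returns an extreme optimal solution under the *vertical* reverse polar normalization $\alpha_t\le1$, for which $\mathcal C=\{(0,1)\}$.
- $(\mathrm O_{\rm f})$ returns a violated inequality from a fixed minimal description of $\mathcal H_i(\mathcal K)$, selected by an arbitrary rule.

The experiments in [12] use the normalizations of $(\mathrm O_1)$ and $(\mathrm O_{\rm v})$.

### 1.2 Motivating example

Consider the map

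$$\Psi(u)=\Big(\min\{u_1,u_2\}+\tfrac14u_3,\ \ \tfrac12(u_1+u_2),\ \ \tfrac14u_3\Big). \tag{1}$$

Four inequalities describe the cone $\{(u,w):w\le\Psi(u)\}$. The map sends the ratio $\xi=(u_1-u_2)/u_3$ to $1-2|\xi|$, which is the tent map. Thus the first two components of the iterate $\Psi^J(\xi,0,1)$ differ by a function with $2^J-1$ breakpoints in $(-1,1)$. Together these components have at least $2^J+1$ linear pieces, so the cone $\{w\le\Psi^J(u)\}$ has more than $2^J$ facets.

Suppose the cuts of one level could turn $r$ copies of the inequalities for $\Psi^J$ into $r$ copies of those for $\Psi^{rJ}$. Then $\ell$ levels would produce more than $2^{r^\ell}$ cuts. We show that the algorithm can be made to perform this computation.

### 1.3 Related literature

Finite convergence rests on sequential convexification [2]. It was established for facial disjunctive programs by Jeroslow [13] and for lift-and-project by Balas, Ceria and Cornuéjols [3, Theorem 3.1], to whose result the proof in [12] reduces. These are the closest earlier results.

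Dash [9] proved exponential lower bounds on the length of lift-and-project proofs. Bounds of this kind cannot exceed $O(2^\ell)$ for pure binary programs, because a branching tree can be converted into a cutting-plane proof of no greater size [4, Theorem 2.1]. Bhardwaj and Narayanan [6, Proposition 1.8] decide mixed-integer feasibility with a number of specially designed split cuts that depends only on the number of integer variables. A single convexification can have a large description, both for one variable disjunction [8] and for the split closure [6, Theorem 1.1]. Our bounds concern a different quantity, the length of a run of the standard finite algorithm, and show that this growth can compound at every level. We know of no published tight bound for that quantity.

Several of our tools are classical. Repeated folding produces many linear pieces in [1, 5, 14]. Nested composition underlies the doubly exponential bounds for quantifier elimination in [10]. Routine 1 below is a Newton–Dinkelbach iteration [11]. Our upper bound is a quantitative form of the argument in [3], and its treatment of nonpolyhedral norms is in the spirit of [7].

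### 1.4 Contributions

- *An upper bound.* With facet cuts, or with deepest cuts under a fixed norm or reverse polar normalization, the algorithm generates at most $m^{(3n+5)^\ell}$ cuts (Proposition 1).

- *A matching lower bound without ties.* For $(\mathrm O_q)$ and $(\mathrm O_{\rm v})$, fixed $\ell$, large $n$ and $m\ge n^{2\ell+4}$, there are instances on which every run generates $m^{\Omega(n^\ell)}$ cuts (Theorem 1 and Corollary 1). Every relaxation has a unique optimum, and for $1<q<\infty$ the entire run is unique. The size of the coefficients is not restricted.

- *A doubly exponential bound with small coefficients.* For $(\mathrm O_q)$ and every facet rule $(\mathrm O_{\rm f})$, an unfavorable choice of optimal vertices forces $2^{2^\ell}$ cuts on an instance with $O(\ell)$ variables, $O(\ell^2)$ inequalities and coefficients from a fixed finite set (Theorem 2).

### 1.5 Notation and preliminaries

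We write $[r]=\{1,\dots,r\}$, $\mathbf 1$ for the all-ones vector and $e_\nu$ for a unit vector. A map is *min-linear* if each component is the minimum of finitely many linear forms with nonnegative coefficients, called its *pieces*. Min-linear maps are monotone, concave and positively homogeneous. They are closed under addition and composition.

We use the following consequence of [12, Theorem 1 and Proposition 2].

**Fact 1.** Suppose (CGP) has a finite optimal value $\tau>0$ for a polyhedron $\mathcal H$. Then $\tau$ is the least nonnegative number for which $\hat v+\tau\mathcal C$ meets $\mathcal H$. If $\hat v+\tau y\in\mathcal H$ with $y\in\mathcal C$, then every optimal cut is tight at this point and satisfies $\alpha^\top y=1$.

### 1.6 Organization of the paper

Section 2 gives the upper bound. Section 3 develops the construction used in both lower bounds, which follow in Sections 4 and 5. Section 6 discusses their scope, and Section 7 concludes. Proofs are in Appendix A.

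## 2 An upper bound on the number of cuts

**Proposition 1.** *Suppose the algorithm uses $(\mathrm O_{\rm f})$, or uses arbitrary optimal solutions of (CGP) for a fixed $\mathcal C$ that is a singleton or the unit ball of a norm. Then it generates at most $m^{(3n+5)^\ell}$ cuts.*

**Remark 1 (Complete convexification).** The set $\mathcal H_i(\cdots\mathcal H_1(\mathcal P)\cdots)$ is generated by one ray and some of the vertices of $\mathcal P$. There are at most $m^{n+1}$ such vertices, so this set has $m^{O(n^2)}$ facets for every $i$. One might therefore expect Proposition 1 to be very wasteful for $\ell\ge3$. The next two sections show that it is not.

## 3 Proposed construction: composing maps with disjunctive cuts

Fix $\ell\ge1$, $r\ge2$ and a min-linear map $\Psi:\mathbb R^d\to\mathbb R^d$.

### 3.1 The base polyhedron

The master variables are arranged in levels. Each level $i\in\{0,\dots,\ell\}$ has $r$ *registers* $(u^{ik},w^{ik})\in[-1,1]^{2d}$, $k\in[r]$. Each level $i\ge1$ also has the binary variable $x_i$ and $r$ continuous *gates* $g_{ik}\in[0,1]$. A variable is *centered* if it equals the midpoint of its range.

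Put $\mu_i=\min\{x_i,1-x_i\}$. Besides the bounds and $t\ge0$, we impose

$$g_{ik}+g_{ih}\le1+2\mu_i\quad(k\ne h),\qquad\qquad g_{jk}\le\tfrac12+\mu_i\quad(i<j). \tag{2}$$

Each of these is a pair of linear inequalities.

Every *block* $(i,k)\in[\ell]\times[r]$ has two conditional systems. The first applies when $g_{ik}=1$ and $x_i=0$. It connects the registers of the previous level in series:

$$u^{i-1,1}\le u^{ik}+t\mathbf 1,\qquad u^{i-1,h+1}\le w^{i-1,h}+t\mathbf 1\ \ (h<r),\qquad w^{ik}\le w^{i-1,r}+t\mathbf 1. \tag{3a}$$

It also requires

$$\begin{cases}w^{0h}\le\Psi(u^{0h})+t\mathbf 1\ \text{ for all }h, & \text{if } i=1,\\[2pt] g_{i-1,h}=1\text{ for all }h,\text{ with }x_{i-1}\text{ and all variables of levels}\le i-2\text{ centered}, & \text{if } i\ge2.\end{cases} \tag{3b}$$

The second system applies when $g_{ik}=1$ and $x_i=1$:

$$u^{ik}\ge-t\mathbf 1,\qquad w^{ik}\le t\mathbf 1. \tag{4}$$

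Both systems consist of inequalities $a(z)\le0$ or $a(z)\le t$ with $a$ affine. Let $\Lambda>0$ bound all these functions $a$ on the box. We impose the system for $x_i=b$ by adding

$$2\Lambda(1-g_{ik})+2\Lambda|x_i-b|$$

to its right-hand sides. This term is affine on the box. It makes the system redundant whenever $g_{ik}\le\frac12$ or $|x_i-b|\ge\frac12$. Denote the resulting polyhedron by $\mathcal P_\Psi$.

Let $\mathcal B$ be the set of points within the bounds that have $t\ge0$ and all gates at most $\frac12$. Then $\mathcal B\subseteq\mathcal P_\Psi$ and $\mathcal H_i(\mathcal B)=\mathcal B$ for all $i$. By induction, every hull formed by the algorithm contains $\mathcal B$ and is therefore full-dimensional. We also obtain the following rule.

> $(\star)$ A cut holds at every point within the bounds at which $t\ge0$ and all gates *appearing in that cut* are at most $\frac12$.

### 3.2 Locality of the cuts

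Let $V_{ik}$ consist of the variables of levels below $i$, together with $x_i,g_{ik},u^{ik},w^{ik}$ and $t$. Let $F_{ik}$ be the set of points at which $g_{ik}=1$, all other gates of levels $\ge i$ vanish, and $x_j=0$ for $j>i$. Its intersection with any relaxation is a face of that relaxation.

An *$(i,k)$-cut* is a cut of level $i$ that is generated at a point of $F_{ik}$ and involves only $V_{ik}$. In the next two propositions, $\mathcal K$ consists of $\mathcal P_\Psi$ and finitely many $(j,h)$-cuts with $j<i$, and $\mathcal H=\mathcal H_i(\mathcal K)$.

**Proposition 2.** *Let $\hat v\in\mathcal K\cap F_{ik}$.*

*(a) Every facet inequality of $\mathcal H$ violated by $\hat v$ involves only $V_{ik}$.*

*(b) An inequality valid for $\mathcal H$ remains valid when the variables outside $V_{ik}$ are replaced in it by their values at $\hat v$.*

### 3.3 Composition

Let $v_{ik}(u,w,t)$ be the point of $F_{ik}$ with epigraph coordinate $t$ at which register $(i,k)$ equals $(u,w)$, all other registers vanish, and $x_i$ and all variables of lower levels are centered. For $(u,w)\in[-1,1]^{2d}$ and $t\ge0$, this point lies in $\mathcal P_\Psi$. By $(\star)$, it satisfies every $(j,h)$-cut with $j\le i$ and $(j,h)\ne(i,k)$.

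The *trace* of block $(i,k)$ is

$$\mathcal Q_{ik}=\{(u,w,t):\ v_{ik}(u,w,t)\text{ satisfies all }(i,k)\text{-cuts}\}.$$

For level zero, put $\mathcal Q_{0k}=\{(u,w,t):w\le\Psi(u)+t\mathbf 1\}$.

Fix $T=[0,\infty)$ or $T=\{0\}$. A convex set $\mathcal Q$ *represents* a min-linear map $\Phi:\mathbb R^{d+1}\to\mathbb R^d$ if $\mathcal Q\cap\{t\in T\}$ agrees near the origin with the cone

$$\{(u,w,t):\ t\in T,\ w\le\Phi(u,t)\}.$$

By convexity, all of $\mathcal Q\cap\{t\in T\}$ then lies in this cone.

**Proposition 3.** *Suppose $\mathcal Q_{i-1,h}$ represents $\Phi_h$ for each $h\in[r]$. Define*

$$u^1=u+t\mathbf 1,\qquad u^{h+1}=\Phi_h(u^h,t)+t\mathbf 1,\qquad\overline\Phi(u,t)=u^{r+1}. \tag{5}$$

*Then $\{(u,w,t):v_{ik}(u,w,t)\in\mathcal H\}$ represents $\overline\Phi$ for every $k\in[r]$.*

**Remark 2 (The source of the growth).** The $r$ blocks of a level receive their cuts on $r$ different faces. The next level reads all $r$ traces at once, at points where all $r$ gates equal one. These points lie outside $\mathcal H$, because $g_{ik}+g_{ih}\le1$ is valid for $\mathcal H$. Complete convexification would remove them. In our runs the algorithm does not, because no iterate at level $i$ violates that inequality.

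## 4 A matching lower bound without ties

**Theorem 1.** *Fix the oracle $(\mathrm O_q)$ with $1\le q<\infty$, or $(\mathrm O_{\rm v})$. For all integers $\ell\ge1$, $r\ge2$ and odd $M\ge3$, there is a rational instance of (BR) with $\ell$ binary variables,*

$$n\le15r\ell\qquad\text{and}\qquad m\le2r^{\ell+2}M+O(r^2\ell^2),$$

*on which every run of the algorithm generates at least $\frac12M^{r^\ell}$ cuts. Every relaxation $\mathcal R$ in every run has a unique optimal solution.*

**Corollary 1.** *Fix $\ell$ and one of these oracles. For all sufficiently large $n$ and all $m\ge n^{2\ell+4}$, the largest number $N$ of cuts on instances with $\ell$ binary variables, at most $n$ master variables and at most $m$ inequalities satisfies*

$$m^{\frac12\lfloor n/(15\ell)\rfloor^\ell}\ \le\ N\ \le\ m^{(3n+5)^\ell}.$$

*In particular, $N=m^{\Theta(n^\ell)}$.*

The proof has four ingredients. Throughout this section, $d=2$ and $T=[0,\infty)$.

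### 4.1 Tangent cuts

Let $\mathcal H\subseteq\{t\ge0\}$ be a full-dimensional polyhedron with the recession cone of Assumption 1. For $\hat z$ in its projection, put $t_{\mathcal H}(\hat z)=\min\{t:(\hat z,t)\in\mathcal H\}$. Consider the set of valid inequalities

$$t\ge a^\top z+a_0\quad\text{that are tight at }(\hat z,t_{\mathcal H}(\hat z)). \tag{6}$$

For $(\mathrm O_{\rm v})$, a *tangent cut at $\hat z$* is an extreme point of this set. Such a cut defines a facet. For $(\mathrm O_q)$, a tangent cut is an extreme point of the subset on which $\|a\|_q$ is least. That subset is a polytope for $q=1$ and a singleton for $q>1$.

The set (6) depends only on the smallest face containing $(\hat z,t_{\mathcal H}(\hat z))$. Hence $\mathcal H$ has finitely many tangent cuts in total.

**Proposition 4.** *Suppose $t_{\mathcal H}(\hat z)>0$. For all sufficiently small $\kappa>0$, the oracle applied to the point $(\hat z,0)$ and the set $\{(z,\kappa t):(z,t)\in\mathcal H\}$ returns a positive multiple of $t\ge\kappa(a^\top z+a_0)$, where $t\ge a^\top z+a_0$ is a tangent cut of $\mathcal H$ at $\hat z$.*

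### 4.2 Cuts along prescribed segments

Order the *phases* $p=(i,k,\nu)\in[\ell]\times[r]\times[2]$ lexicographically. Given $\Theta,\varepsilon>0$, define the segment $z_p(\theta)$, $0\le\theta\le\Theta$, by

$$(z_p(\theta),0)=v_{ik}(\varepsilon e_2,\ \varepsilon\theta e_\nu,\ 0).$$

**Routine 1.** Start from $\mathcal P_\Psi$. For each phase $p=(i,k,\nu)$ in turn, let $\mathcal K$ consist of $\mathcal P_\Psi$ and the cuts of lower levels, and let $\mathcal H=\mathcal H_i(\mathcal K)$. Repeat:

1. Take the largest $\theta\in[0,\Theta]$ for which $(z_p(\theta),0)$ satisfies all current cuts.
2. If $t_{\mathcal H}(z_p(\theta))=0$, end the phase. Otherwise add any tangent cut of $\mathcal H$ at $z_p(\theta)$ as a cut of level $i$.

The routine need not find every piece of the composed map. It does, however, approximate that map within a factor that is independent of $\Psi$. Put $C_0=1$ and $C_i=4(3C_{i-1})^r$.

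**Proposition 5.** *Suppose every piece $Au_1+Bu_2$ of $\Psi$ satisfies $A\ge B\ge1$. There are rational $\Theta\ge1$ and $\varepsilon>0$, with $\varepsilon\Theta\le\frac14$, for which Routine 1 is well defined and has finitely many executions, all finite. Each execution has the following properties.*

*(a) The cuts of phase $p=(i,k,\nu)$ are $(i,k)$-cuts, and $(z_p(0),0)$ satisfies every cut present during that phase.*

*(b) The final trace is $\mathcal Q_{ik}=\{w\le\Phi_{ik}(u,t)\}$, where $\Phi_{ik}$ is min-linear and its $\nu$-th component has one piece for each cut of phase $(i,k,\nu)$.*

*(c) For all $u\ge0$ and $t\ge0$,*

$$\Psi^{r^i}(u)\ \le\ \Phi_{ik}(u,t)\ \le\ C_i\,\Psi^{r^i}(u+t\mathbf 1). \tag{7}$$

### 4.3 A map whose iterate is hard to approximate

**Proposition 6.** *Let $J\ge1$, $C\ge1$, and let $M\ge3$ be odd. There is a min-linear $\Psi:\mathbb R^2\to\mathbb R^2$ with $JM+1$ pieces per component, all with integer coefficients $A\ge B\ge1$, that has the following property. Every min-linear function lying between $(\Psi^J)_2$ and $C(\Psi^J)_2$ on $\mathbb R^2_{\ge0}$ has at least $\frac12M^J$ pieces.*

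With $J=r^\ell$ and $C=C_\ell$, Propositions 5 and 6 show that every execution of Routine 1 generates at least $\frac12M^{r^\ell}$ cuts.

### 4.4 Steering the master problem

It remains to make the algorithm visit the prescribed segments. Number the phases $1,\dots,\rho$, where $\rho=2r\ell$. Let $i(p)$ be the level of phase $p$, and write $z_p(\theta)=z_p(0)+\theta d_p$.

Add continuous master variables $s\in[-1,1]$, $\lambda\in[0,1]^{\rho+1}$ and $\theta_1,\dots,\theta_\rho\in[0,\Theta]$. Express the system

$$s=0,\qquad\sum_{p=1}^{\rho+1}\lambda_p=1,\qquad\theta_p\le\Theta\lambda_p\ \ (p\le\rho),\qquad z=\sum_{p=1}^{\rho}\big(\lambda_pz_p(0)+\theta_pd_p\big) \tag{8}$$

as a list of affine inequalities $\pi_j(z,s,\lambda,\theta)\le0$. For $\delta,\eta>0$, define $\widehat{\mathcal P}$ by the bounds and

$$(z,t+s)\in\mathcal P_\Psi,\qquad t\ge0,\qquad t\ge\delta(\lambda_p-2\mu_{i(p)})\ \ (p\le\rho),\qquad t\ge\eta\pi_j\ \ (\text{all }j). \tag{9}$$

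At $t=0$, these constraints enforce (8). The variable $s$ prevents the constraints $t\ge\eta\pi_j$ from affecting the cuts. Phase $p$ will end with the *closing cut* $t\ge\delta\lambda_p$.

**Proposition 7.** *Take $\Psi,\Theta,\varepsilon$ as in Proposition 5. Run the algorithm on $\widehat{\mathcal P}$, using in Step 1 a lexicographic minimizer of*

$$(t,-\lambda_1,-\theta_1,\dots,-\lambda_\rho,-\theta_\rho) \tag{10}$$

*and in Step 3 any tangent cut at the iterate. For suitable rational $\delta,\eta>0$, the minimizer is always unique and has $t=0$. The cuts generated are those of an execution of Routine 1, with $t$ replaced by $t+s$, together with one closing cut per phase. The algorithm then stops.*

Theorem 1 follows by rescaling $t$ and replacing (10) with a linear objective.

## 5 Instances with small coefficients

The coefficients in Theorem 1 have more than $M^{r^\ell}$ bits. If the choice among optimal vertices is adversarial, constant coefficients suffice, and the rule for selecting facets no longer matters.

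**Theorem 2.** *For all $\ell\ge1$ and $r\ge2$, there is an instance of (BR) with $\ell$ binary variables, $n=\ell+7r\ell+6r$, $m=O(n^2)$ and coefficients from a fixed finite set, with the following property. For every oracle $(\mathrm O_{\rm f})$ or $(\mathrm O_q)$, $1\le q<\infty$, the optimal vertices in Step 1 can be chosen so that the algorithm generates more than $2^{r^\ell}$ cuts.*

**Remark 3 (Pure binary masters).** Rescale the registers to $[0,1]$ and declare all master variables binary, with $x_1,\dots,x_\ell$ indexed last. The proof is unchanged, because the same variables are selected for splitting. For $r=2$, this gives more than $2^{2^{(n-12)/15}}$ cuts on a master problem with only $2^n$ binary points.

## 6 Discussion

The authors of [12] present their finite algorithm mainly as a theoretical result, and our bounds are consistent with it. The bounds quantify the cost of removing the integer master problem in this way. With three binary variables, enumeration solves eight linear programs and the mixed-integer hull has $m^{O(n^2)}$ facets, yet the algorithm can generate $m^{\Omega(n^3)}$ cuts.

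Reusing all earlier cuts in (CGP), as in the implementation of [12], does not change either lower bound. In the runs above the levels never decrease, and adding cuts of level $i$ to $\mathcal K$ leaves $\mathcal H_i(\mathcal K)$ unchanged.

The two theorems have different restrictions. Theorem 1 is independent of the LP solver, but it is a bound in terms of dimension and number of inequalities, not encoding length. Theorem 2 uses instances of polynomial encoding length, but depends on the choice among optimal vertices. Both concern the largest-index split rule with exact separation. Neither covers cut strengthening, branch-and-cut, or arbitrary optimal solutions under a general normalization set $\mathcal C$.

## 7 Conclusions

For a fixed number $\ell$ of binary variables and sufficiently many inequalities, the finitely convergent disjunctive Benders algorithm generates $m^{\Theta(n^\ell)}$ cuts in the worst case under the oracles $(\mathrm O_q)$ and $(\mathrm O_{\rm v})$. The growth comes from partial convexification: cuts generated on different faces combine at points that complete convexification would have removed. When $\ell$ grows, the exponents in our upper and lower bounds differ by a factor $O(\ell)^\ell$. Closing this gap, and extending the lower bounds to other split rules, are left for future work.

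## A Omitted proofs

### A.1 Proof of Proposition 1

Let $m_i$ be $m$ plus the total number of cuts of levels at most $i$. Then $m_0=m\ge3$. Assume that $m'=m_{i-1}$ is finite. At most $m'$ different polyhedra $\mathcal K$ occur at level $i$. Fix one, and let $\mathcal H=\mathcal H_i(\mathcal K)$.

Each nonempty face of $\mathcal K\cap\{x_i=b\}$ is obtained by setting at most $n$ inequalities to equality. This polyhedron therefore has at most $(m')^{n+1}$ faces, including the empty one. Each face of $\mathcal H$ is the convex hull of one face from each side, so $\mathcal H$ has at most $(m')^{2n+2}$ faces.

We claim that at most $3^{n+1}(m')^{2n+2}$ cuts are generated from $\mathcal H$. For $(\mathrm O_{\rm f})$, no inequality is returned twice, and a minimal description consists of the facet inequalities and at most $2(n+1)$ others. The claim follows.

For (CGP), assign each cut to the face whose relative interior contains a point $\hat v+\tau y$ given by Fact 1. Consider two cuts assigned to the same face. Let the earlier have data $(\alpha,\alpha_0,y)$ and the later have data $(\hat v',\tau',y')$. The earlier cut is tight on the whole face and is satisfied by $\hat v'$. Hence

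$$\alpha^\top(\hat v'+\tau'y')=\alpha_0\le\alpha^\top\hat v'.$$

Thus $\alpha^\top y'\le0$, while $\alpha^\top y=1$. This is impossible if $\mathcal C$ is a singleton. If $\mathcal C$ is a unit ball, it implies $\|y-y'\|\ge1$. A volume comparison shows that a unit ball in $\mathbb R^{n+1}$ contains at most $3^{n+1}$ points at pairwise distance at least one. This proves the claim.

It follows that $m_i\le m'+(m')^{3n+4}\le(m')^{3n+5}$. Induction completes the proof. ∎

### A.2 Proof of Proposition 2

Let $\mathcal K_h$ be the polyhedron in the variables $V_{ih}$ defined by those constraints of $\mathcal K$ that involve only $V_{ih}$. We claim that $\mathcal H$ is described by the bounds and

$$v|_{V_{ih}}\in\mathcal H_i(\mathcal K_h)\ \ (h\in[r]),\qquad g_{ih}+g_{ih'}\le1\ \ (h\ne h'),\qquad g_{jh}\le\tfrac12\ \ (j>i). \tag{11}$$

These conditions hold on $\mathcal K\cap\{x_i\in\{0,1\}\}$, where $\mu_i=0$. Hence they hold on $\mathcal H$.

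Conversely, let $v$ satisfy them. Let $g=g_{ih}$ be its largest gate of level $i$, so that the other gates of level $i$ are at most $\frac12$. Write

$$v|_{V_{ih}}=(1-x_i)v^0+x_iv^1,\qquad v^b\in\mathcal K_h\cap\{x_i=b\},$$

omitting any term of weight zero. Let $g^b$ be the value of $g_{ih}$ in $v^b$.

Membership in $\mathcal K_h$ is preserved when this gate is decreased, or is changed within $[0,\frac12]$. If $g\le\frac12$, we may therefore set $g^0=g^1=g$. If $g>\frac12$, we may assume $g^0,g^1\ge\frac12$: raise a value below $\frac12$ to $\frac12$, and lower the other to preserve the weighted average.

Extend $v^b$ to all variables as follows. Give each other gate $g_{ih'}$ of level $i$ the value $g_{ih'}(1-g^b)/(1-g)$, or zero if $g=1$. Copy the remaining coordinates from $v$. The two extensions have weighted average $v$.

In each extension, any two gates of level $i$ sum to at most one, and all gates of levels $\ge i$ other than $g_{ih}$ are at most $\frac12$. Therefore every constraint of $\mathcal K$ not included in $\mathcal K_h$ holds. Both extensions lie in $\mathcal K$, which proves (11).

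Next, suppose that a point within the bounds has $g_{ih}=0$ and agrees with a point of $\mathcal K$ in $t$ and the levels below $i$. Setting $x_i$ to either $0$ or $1$ gives a point of $\mathcal K_h$. Thus the point satisfies the condition in (11) for $\mathcal K_h$.

For (a), it follows that $\hat v$ satisfies all of (11), except possibly the condition for $\mathcal K_k$. Since $\mathcal H$ is full-dimensional, each facet inequality occurs, up to scaling, in every linear description. A violated facet must therefore come from $\mathcal H_i(\mathcal K_k)$.

For (b), take a point of $\mathcal H$ and replace its coordinates outside $V_{ik}$ by those of $\hat v$. By the same observation, the new point satisfies (11). Applying the given inequality to it proves the assertion. ∎

### A.3 Proof of Proposition 3

Suppose $v_{ik}(u,w,t)\in\mathcal H$ with $t\in T$. This point is the midpoint of points $v^b\in\mathcal K\cap\{x_i=b\}$, $b=0,1$. Both have $g_{ik}=1$, and their epigraph coordinates $t^b$ lie in $T$.

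At $v^0$, condition (3b) gives $(u^{i-1,h},w^{i-1,h},t^0)\in\mathcal Q_{i-1,h}$ for each $h$. For $i=1$ this is immediate. For $i\ge2$ it holds because $v^0$ agrees on $V_{i-1,h}$ with $v_{i-1,h}(u^{i-1,h},w^{i-1,h},t^0)$. Hence $w^{i-1,h}\le\Phi_h(u^{i-1,h},t^0)$. By (3a) and monotonicity, $w^{ik}\le\overline\Phi(u^{ik},t^0)$ at $v^0$.

At $v^1$, condition (4) gives $u^{ik}+t^1\mathbf 1\ge0$. Therefore $\overline\Phi(u^{ik},t^1)\ge t^1\mathbf 1\ge w^{ik}$. Concavity now yields $w\le\overline\Phi(u,t)$.

Conversely, let $(u,w,t)$ be close to the origin, with $t\in T$ and $w\le\overline\Phi(u,t)$. With $u^h$ as in (5), put $y^h=2\big(u^h,\Phi_h(u^h,t)\big)$. Define two points.

- Obtain $v^0$ from $v_{ik}(2u,2w,2t)$ by setting $x_i=0$, the gates of level $i-1$ to one, and each register $(i-1,h)$ to $y^h$.
- Obtain $v^1$ from $v_{ik}(0,0,0)$ by setting $x_i=1$, the gates of level $i-1$ to zero, and each register $(i-1,h)$ to $-y^h$.

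For $i=1$ there are no gates to set. The midpoint of $v^0$ and $v^1$ is $v_{ik}(u,w,t)$.

Both points satisfy the bounds, because all register values are small. They satisfy (2), because $x_j=\frac12$ for $j<i$ and $g_{ik}$ is the only nonzero gate of level $\ge i$. For the same reasons, the systems of all blocks other than $(i,k)$ are redundant. By construction, $v^0$ satisfies (3a) and (3b), and $v^1$ satisfies (4).

By $(\star)$, $v^1$ satisfies all cuts in $\mathcal K$, and $v^0$ satisfies those of levels at most $i-2$. Finally, $(y^h,2t)$ is a point near the origin in the cone of $\Phi_h$. It therefore lies in $\mathcal Q_{i-1,h}$, so $v^0$ satisfies the $(i-1,h)$-cuts. Hence $v^0,v^1\in\mathcal K$. ∎

### A.4 Proof of Proposition 4

Put $t^*=t_{\mathcal H}(\hat z)$. For $(\mathrm O_{\rm v})$, a valid inequality for the scaled set has violation at most $\alpha_t\kappa t^*\le\kappa t^*$. Equality holds exactly for the scaled members of (6). This proves the claim for every $\kappa$.

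For $(\mathrm O_q)$, let $(z',\kappa t')$ be a nearest point of the scaled set to $(\hat z,0)$ in the dual norm. Its distance is at most $\kappa t^*$. Hence $\|z'-\hat z\|_\infty\le\kappa t^*$ and $0\le t'\le t^*$. Since $\mathcal H$ is closed, $(z',t')\to(\hat z,t^*)$ as $\kappa\to0$.

For small $\kappa$, every facet of $\mathcal H$ through $(z',t')$ therefore passes through $(\hat z,t^*)$. By Fact 1, an optimal cut is tight at $(z',\kappa t')$, so it is a nonnegative combination of these scaled facets. It is thus tight at $(\hat z,\kappa t^*)$. As it cuts off $(\hat z,0)$, it is a positive multiple of a scaled member of (6).

The normalized violation of such a member is $\kappa t^*/\|(\kappa a,1)\|_q$, which is strictly decreasing in $\|a\|_q$. The optimal set is therefore the image of the least-norm subset of (6) under an injective affine map. Their extreme points correspond. ∎

### A.5 Proof of Proposition 5

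*Choice of constants.* There are finitely many tangent cuts of $\mathcal H_1(\mathcal P_\Psi)$. Each subset of them gives a hull at level two with finitely many tangent cuts, and so on. All cuts that the routine could add therefore belong to a finite family that does not depend on $\Theta$ or $\varepsilon$.

Consequently, Proposition 3 is applied in only finitely many situations. Choose $\Theta\ge1$ larger than twice every coefficient of every resulting map $\overline\Phi$. Then choose $\varepsilon\le1/(4\Theta)$ so small that all points $\varepsilon(e_2,\theta e_\nu,\tau)$ with $0\le\theta,\tau\le\Theta$ lie in the interiors of all the resulting neighborhoods of the origin.

We argue by induction on the level. At level zero, $\Phi_{0k}(u,t)=\Psi(u)+t\mathbf 1$ satisfies (7), because the coefficients of $\Psi$ are at least one. Assume the claims below level $i$. Let $\overline\Phi$ be given by (5) with $\Phi_h=\Phi_{i-1,h}$.

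*The cuts of one phase.* Fix $p=(i,k,\nu)$. Write the pieces of $\overline\Phi_\nu$ as $Au_1+Bu_2+Dt$, and let $\Delta$ be the convex hull of their coefficient vectors. In (5), $u$ enters only through $u+t\mathbf 1$, and $t\mathbf 1$ is added at the end. Hence $D\ge\max\{A,1\}$ on $\Delta$.

For $u\ge0$ and $t\ge0$ we have $\overline\Phi(u,t)\ge t\mathbf 1$. The constraint on the other component of $w$, which is zero on the segment, therefore holds for $t\ge0$ and is slack for $t>0$. Proposition 3 gives

$$t_{\mathcal H}(z_p(\theta))=\varepsilon\max\Big\{0,\ \max_{(A,B,D)\in\Delta}\frac{\theta-B}{D}\Big\}\le\varepsilon\Theta. \tag{12}$$

Suppose this value is positive, and consider a tangent cut. For $(\mathrm O_{\rm v})$, it is a facet violated by $(z_p(\theta),0)\in\mathcal K\cap F_{ik}$. It is therefore an $(i,k)$-cut, by Proposition 2(a). For $(\mathrm O_q)$, the substitution in Proposition 2(b) preserves validity and tightness. It would strictly reduce the norm if the cut involved a variable outside $V_{ik}$, so the same conclusion holds.

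Restrict the cut to the points $v_{ik}(u,w,t)$. It supports the cone of $\overline\Phi$ at a point where only pieces of $\overline\Phi_\nu$ are active, and its coefficient of $t$ is nonzero. Thus the restriction is a positive multiple of

$$w_\nu\le A'u_1+B'u_2+D't,$$

where $(A',B',D')\in\Delta$ attains the inner maximum in (12).

Cuts from earlier phases hold on the entire segment. For other blocks this follows from $(\star)$. For the other component of the same block it follows from $0\le\varepsilon B'$. The phase therefore starts at $\theta=\Theta$, where (12) is positive, and each new cut lowers $\theta$ to its coefficient $B'\ge0$.

No cut is repeated. The phase thus ends after finitely many steps, with $\theta\le B$ for all $(A,B,D)\in\Delta$. This proves (a), (b) and the finiteness assertions.

*Approximation within a phase.* Fix $(A,B,D)\in\Delta$. The value of $\theta$ starts above $2B$ and ends at most $B$. Let $(A',B',D')$ be the first cut with $B'\le2B$. It is generated at some $\theta>2B$, so

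$$\frac\theta{D'}\ \ge\ \frac{\theta-B'}{D'}\ \ge\ \frac{\theta-B}{D}\ \ge\ \frac\theta{2D}.$$

Hence $A'\le D'\le2D$. For $u\ge0$ and $t\ge0$, we obtain

$$A'u_1+B'u_2+D't\le2\big(Bu_2+D(u_1+t)\big).$$

Minimizing over $\Delta$, for both components, gives

$$\overline\Phi(u,t)\ \le\ \Phi_{ik}(u,t)\ \le\ 2\,\overline\Phi\big((0,u_2),\,u_1+t\big). \tag{13}$$

*Proof of (c).* Put $\Gamma=\Psi^{r^{i-1}}$, $C=C_{i-1}$ and $y=u+t\mathbf 1$. The induction hypothesis gives $\overline\Phi(u,t)\ge\Gamma^r(u)$. With (13), this is the lower bound in (7).

All coefficients of $\Psi$ are at least one, so $t\mathbf 1\le y\le\Gamma^h(y)$ for all $h\ge0$. We claim that $u^{h+1}\le(3C)^h\Gamma^h(y)$ in (5). This holds for $h=0$, and inductively

$$u^{h+1}\le C\,\Gamma(u^h+t\mathbf 1)+t\mathbf 1\le\big(2C(3C)^{h-1}+1\big)\Gamma^h(y)\le(3C)^h\Gamma^h(y).$$

Thus $\overline\Phi(u,t)\le(3C)^r\Psi^{r^i}(u+t\mathbf 1)$ for all nonnegative arguments. Substituting into (13) yields

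$$\Phi_{ik}(u,t)\le2(3C)^r\,\Psi^{r^i}(y_1,\ y_2+y_1).$$

Every piece of $\Psi$ has $A\ge B$, so $\Psi(y_1,y_2+y_1)\le2\Psi(y)$. By monotonicity and homogeneity, the same inequality holds for $\Psi^{r^i}$. This proves (7) with $C_i=4(3C)^r$. ∎

### A.6 Proof of Proposition 6

Let $W_j=[M^j,M^{j+1}]$ for $0\le j\le J$. For $j\ge1$, divide $W_j$ into $M$ equal intervals. Each has the length of $W_{j-1}$. Let $\varphi$ map each of them affinely onto $W_{j-1}$, with slopes $+1,-1,\dots,+1$ in turn.

Since $M$ is odd, these definitions agree at the endpoints, where $\varphi(M^j)=M^{j-1}$. Thus $\varphi$ is $1$-Lipschitz on $[M,M^{J+1}]$. Let $Z$ be the set of the $JM+1$ interval endpoints. For either sign,

$$\min_{\zeta\in Z}\big(\pm\varphi(\zeta)+|\xi-\zeta|\big)=\pm\varphi(\xi). \tag{14}$$

The Lipschitz property gives one inequality. Equality is attained at the endpoint of the interval containing $\xi$ where $\pm\varphi$ is smaller.

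Take a perfect square $\omega>2^JC$. Put $\beta=M^{J+1}$ and $U(\xi)=(\omega^{-\xi/2},\omega^{\xi/2})$. Define

$$\Psi_\nu(u)=\min_{\zeta\in Z}\ \omega^\beta\,U_\nu(\varphi(\zeta))\,\big(\omega^{\zeta/2}u_1+\omega^{-\zeta/2}u_2\big),\qquad\nu=1,2.$$

Both $\zeta$ and $\varphi(\zeta)$ are integers in $[1,\beta]$, so the coefficients are integers with $A\ge B\ge1$.

At $u=U(\xi)$, the last factor lies between $\omega^{|\xi-\zeta|/2}$ and twice that value. By (14),

$$\omega^\beta U(\varphi(\xi))\le\Psi(U(\xi))\le2\omega^\beta U(\varphi(\xi)).$$

Iterating, we obtain for $\xi\in W_J$

$$\omega^{J\beta+\varphi^J(\xi)/2}\ \le\ (\Psi^J)_2(U(\xi))\ \le\ 2^J\omega^{J\beta+\varphi^J(\xi)/2}. \tag{15}$$

On $W_J$, the map $\varphi^J$ traverses $[1,M]$ exactly $M^J$ times. It equals $1$ at $(M^J+1)/2$ points, and between any two of them it takes the value $M$.

Suppose one piece of an approximating function is active at $U(\xi)$ for two of these points. By (15), its value at both is at most $2^JC\omega^{J\beta+1/2}$. A linear form with nonnegative coefficients, evaluated at $U(\xi)$, is convex in $\xi$. The same bound therefore holds at an intermediate point where $\varphi^J=M$. There, however, the piece must be at least

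$$\omega^{J\beta+M/2}\ge\omega\cdot\omega^{J\beta+1/2}>2^JC\omega^{J\beta+1/2}.$$

This contradiction shows that the $(M^J+1)/2$ points require distinct pieces. ∎

### A.7 Proof of Proposition 7

Choose $\delta\in(0,\frac14]$ smaller than every positive value of (12) that occurs in an execution of Routine 1. There are finitely many such values. Choose $\eta>0$ so that $\eta\pi_j\le\delta/2$ on the whole box, for all $j$.

Suppose inductively that the algorithm has reproduced an execution up to some step of phase $p=(i,k,\nu)$, and has added the closing cuts of all earlier phases.

*The iterate.* At $t=0$, system (8) holds, and the closing cuts force $\lambda_{p'}=\theta_{p'}=0$ for $p'<p$. The choice $\lambda_p=1$, $\theta_p=0$ is feasible with $t=0$, by Proposition 5(a) and because $\mu_i=\frac12$ on the segment. A minimizer of (10) therefore has $t=0$ and $\lambda_p=1$. Its coordinate $\theta_p$ is the value selected by Routine 1, and (8) determines all other coordinates.

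The minimizer is thus unique, and $\hat z=z_p(\theta_p)$. Its largest fractional index is $i$.

*The hull above the iterate.* Let $\mathcal K$ and $\mathcal H$ be as in Routine 1. Let $\widehat{\mathcal K}$ and $\widehat{\mathcal H}$ be the corresponding sets formed by the algorithm. Since $\mu_i=0$ on both sides of the split,

$$\widehat{\mathcal H}\subseteq\mathcal H':=\{(z,s,\lambda,\theta,t)\text{ within the bounds}:\ (z,t+s)\in\mathcal H,\ t\ge\delta\lambda_p\}.$$

Put $t^*=t_{\mathcal H}(\hat z)$. The lowest point of $\mathcal H'$ above the iterate has height $\max\{t^*,\delta\}\le\frac14$. We show that $\widehat{\mathcal H}$ and $\mathcal H'$ agree near this point.

A nearby point of $\mathcal H'$ satisfies

$$\tfrac\delta2<t\le\tfrac13,\qquad t+s\le\tfrac13,\qquad\tfrac13\le x_i\le\tfrac23,\qquad t\ge\delta\lambda_{p'}\ \text{ for all }p'.$$

The last inequality holds for $p'\ne p$ because $\lambda_{p'}$ is close to zero. Write

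$$(z,t+s)=(1-x_i)(z^0,t^0)+x_i(z^1,t^1),\qquad(z^b,t^b)\in\mathcal K\cap\{x_i=b\}.$$

Then $0\le t^b\le1$, so $s^b=t^b-t$ lies in $[-1,1]$. The points $(z^b,s^b,\lambda,\theta,t)$ satisfy (9), the shifted cuts of lower levels, and all closing cuts. They therefore belong to $\widehat{\mathcal K}$. Their weighted average is the given point, which consequently lies in $\widehat{\mathcal H}$. In particular, $\widehat{\mathcal H}$ is full-dimensional.

*The cut when $t^*>0$.* In this case $t^*>\delta$, so $t\ge\delta\lambda_p$ is inactive. The inequalities (6) for $\widehat{\mathcal H}$ are those for $\mathcal H$ at $\hat z$, with $t$ replaced by $t+s$, plus nonnegative multiples of the active bounds on $\lambda$ and $\theta$. These multiples vanish in every extreme member and in every least-norm member. The tangent cuts are therefore exactly the shifted tangent cuts available to Routine 1.

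*The cut when $t^*=0$.* Now the only active inequality involving $t$ is $t\ge\delta\lambda_p$. The members of (6) are obtained from it by adding nonnegative multiples of active inequalities that do not involve $t$. Hence it is the only extreme member.

Among these other active inequalities, only $\lambda_p\le1$ involves $\lambda_p$, and adding it increases the magnitude of that coefficient. So $t\ge\delta\lambda_p$ is also the unique least-norm member. The algorithm thus adds the closing cut exactly when Routine 1 ends the phase.

After the last phase, $t=0$ forces $\lambda_{\rho+1}=1$ and $z=0$, and (8) determines the remaining coordinates. This point is feasible because $(0,0)\in\mathcal B$. It is the unique minimizer and has $x=0$, so the algorithm stops. ∎

### A.8 Proof of Theorem 1 and Corollary 1

Take $\Psi$ from Proposition 6 with $J=r^\ell$ and $C=C_\ell$. This is possible because $C_\ell$ depends only on $r$ and $\ell$. By (7), the second component of $\Phi_{\ell1}(\cdot,0)$ approximates $(\Psi^J)_2$ within the factor $C$. Phase $(\ell,1,2)$ of every execution therefore has at least $\frac12M^J$ cuts.

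The procedure in Proposition 7 has finitely many runs, all finite. Choose one rational $\kappa>0$ for which Proposition 4 applies to every hull and iterate in those runs. Replace $t$ by $t/\kappa$ in the constraints of $\widehat{\mathcal P}$, and use the objective

$$t-\sum_{p=1}^\rho\big(\gamma^{2p-1}\lambda_p+\gamma^{2p}\theta_p\big).$$

Each of the finitely many relaxations has a unique minimizer of (10), finitely many vertices, and a single extreme ray along which the objective increases. For sufficiently small rational $\gamma>0$, that minimizer is therefore the unique optimum of the linear objective in every one of them.

By induction on the steps, every run of the algorithm on the resulting instance is a rescaled run from Proposition 7. This proves the lower bound and the uniqueness assertion.

The number of master variables is

$$\big(\ell+r\ell+4r(\ell+1)\big)+(4r\ell+2)\le15r\ell.$$

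Condition (3b) for $i=1$ contributes $2r^2(JM+1)$ inequalities. All other constraints contribute $O(r^2\ell^2)$. This proves Theorem 1.

For the corollary, take $r=\lfloor n/(15\ell)\rfloor$, and let $M$ be the least odd integer with $M\ge2\sqrt m$. Since $r^{\ell+2}\le\sqrt m/15^3$, the instance has at most $m$ inequalities for large $n$. Moreover, $\frac12M^{r^\ell}\ge m^{r^\ell/2}$. The upper bound is Proposition 1. ∎

### A.9 Proof of Theorem 2

Use $\mathcal P_\Psi$ with the map (1), $d=3$ and $\Lambda=3$, and minimize $t$. The stated bounds on the size and the coefficients follow from the construction. Every relaxation contains $\mathcal B$, so its optimal value is zero. Take $T=\{0\}$.

Process the blocks $(i,k)$ in lexicographic order. While the face $\mathcal R\cap F_{ik}\cap\{t=0\}$ has a vertex with $x_i$ fractional, choose such a vertex in Step 1. It is optimal, and its largest fractional index is $i$.

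Let $\mathcal H=\mathcal H_i(\mathcal K)$. This set does not change while level $i$ is processed. There are no cuts of higher level, so $\mathcal H\subseteq\mathcal R$. If the chosen vertex belonged to $\mathcal H$, it would be a vertex of $\mathcal H$ and would have $x_i$ integral. Hence a violated cut exists.

The returned cut is an $(i,k)$-cut. For $(\mathrm O_{\rm f})$, this is Proposition 2(a). For $(\mathrm O_q)$, suppose the cut involved a variable outside $V_{ik}$. Proposition 2(b) would give a valid inequality with the same positive violation and a smaller norm. Rescaling it would contradict optimality.

By Proposition 1, the work on each block ends. At that time, all vertices of the polytope $\mathcal R\cap F_{ik}\cap\{t=0\}$ have $x_i$ integral, so this polytope lies in $\mathcal H$. For $(u,w)\in[-1,1]^6$, the point $v_{ik}(u,w,0)$ lies in $\mathcal P_\Psi$ and satisfies the cuts of all other blocks processed so far. Therefore

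$$(u,w,0)\in\mathcal Q_{ik}\quad\Longleftrightarrow\quad v_{ik}(u,w,0)\in\mathcal H.$$

By Proposition 3 and induction on $i$, the section of $\mathcal Q_{ik}$ at $t=0$ agrees near the origin with $\{w\le\Psi^{r^i}(u)\}$. For $i=\ell$, this cone has more than $2^{r^\ell}$ facets, as shown in Section 1.2. Each facet requires a separate $(\ell,k)$-cut. ∎
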